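\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}[1]{[\![#1]\!]}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{k-medoids and p-median clustering of a 2d Pareto front can have quasi-polynomially many optima over scalings and exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dupin, Nielsen and Talbi showed that $N$ points of a two-dimensional Pareto front can be clustered around $K$ medoids in polynomial time, minimizing the sum of the distances raised to a power $\alpha$. Their algorithm handles one scaling of the objectives and one exponent. We prove that no polynomial algorithm can list optimal clusterings for all scalings, or for all exponents. Fix $\alpha\geqslant1$ and $\gamma>0$, and let $3\leqslant K\leqslant N^{1-\gamma}$. When one objective is rescaled, the number of clusterings needed to be always exactly optimal is $N^{\Theta(\log K)}$ in the worst case over fronts with real coordinates. For k-medoids ($\alpha=2$) and fixed $K$, it lies between $\Omega(N^{\lceil\log_2K\rceil})$ and $O(N^{\lceil\log_2K\rceil+1})$. When the exponent varies instead, the number is again $N^{\Theta(\log K)}$, even for points on a line and exponents in $[1,2]$. The construction also limits the parallelization of the original problem: for circuits of binary minimum, maximum and affine gates reading the powered distances, the depth needed to compute the optimal cost is $\Theta(\log K\log N)$.
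\end{abstract}

\section{Introduction}

A bi-objective optimization method often returns more non-dominated points than a decision maker can inspect. Dupin, Nielsen and Talbi \cite{DNT} summarize such a two-dimensional (2d) Pareto front (PF) by $K$ of its $N$ points. They minimize the sum of the $\alpha$-th powers of the distances to the selected points, which gives the p-median problem for $\alpha=1$ and the k-medoids problem for $\alpha=2$. They prove that optimal clusters are intervals of the front, and derive a Dynamic Programming (DP) algorithm running in $O(N^3)$ time.

Two choices must be made before this algorithm is run. The first is the relative scale of the objectives. A cost and a measure of robustness have no common unit, and a change of unit preserves Pareto dominance but modifies Euclidean distances. The second is the exponent, which \cite{DNT} proposes to treat as a parameter. Whatever these choices are, the optimal clusters are intervals of the same ordered set. One may therefore hope to extend the DP algorithm so that it lists, in polynomial time, an optimal clustering for every scaling or for every exponent.

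This paper shows that such a list can have quasi-polynomial size, and that it never needs to be larger. Let $\alpha\geqslant1$ be fixed, let $K\geqslant2$ and $m=\lceil\log_2K\rceil$, and let $N$ be at least a large enough constant times $Km$. For some $B=\Theta(N/(Km))$, we prove the following.
\begin{itemize}
\item There is a front with $B^m$ clusterings, each of which is the unique optimum for some scaling. All these scalings can be taken arbitrarily close to the identity.
\item For $K\geqslant3$, there is a front with $B^{m-1}$ clusterings, each of which is the unique optimum for some exponent arbitrarily close to $\alpha$. For $\alpha=1$, its points are collinear.
\item In both cases, $N^{O(\log K)}$ clusterings always suffice. For scalings and $\alpha=2$, the bound is $N(2N)^m$.
\item For a single scaling and a single exponent, any circuit of binary minimum, maximum and affine gates that computes the optimal cost from the powered distances has depth at least $\frac m2\log_2B$. Depth $O(m\log N)$ suffices.
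\end{itemize}
The lower bounds concern exact optimality. Our fronts are unweighted sets of distinct points with real coordinates.

Section 2 fixes the notation, and Section 3 discusses related work. Section 4 gives two intermediate results, including an integer quadratic program with many parametric optima. Section 5, the main step, encodes such programs in a 2d PF. Section 6 bounds the number of optimal clusterings, and Section 7 treats parallelization. Section 8 concludes with open questions.

\section{Problem statement and notation}

We write $\II{a,b}$ for the set of integers from $a$ to $b$. For $x,y\in\RR^2$, let $x\prec y$ mean that $x^1<y^1$ and $x^2>y^2$. A \emph{2d PF} is a set $E=\{x_1,\dots,x_N\}$ with $x_1\prec\dots\prec x_N$. For $s\in(-1,1)$, let
\[
\|x\|_s^2=(1+s)(x^1)^2+(1-s)(x^2)^2 .
\]
Up to a constant factor, this is the Euclidean norm after the second objective has been multiplied by $\sqrt{(1-s)/(1+s)}$. So $s$ describes all the relative scalings of the objectives, and $s=0$ gives the usual norm.

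\begin{definition}
Given $K\leqslant N$, an exponent $\alpha>0$ and a scaling $s$, a \emph{solution} is a partition of $E$ into clusters $P_1,\dots,P_K$, together with medoids $y_k\in P_k$. Its cost is
\[
\sum_{k=1}^K\sum_{x\in P_k}\|x-y_k\|_s^\alpha .
\]
A partition is \emph{optimal} if it belongs to a solution of minimum cost.
\end{definition}

For $s=0$, this is the problem $K$-$\alpha$-Med2dPF of \cite{DNT}. In an optimal solution, each point is assigned to a nearest medoid.

\begin{definition}
A list of partitions of $E$ is \emph{complete for scalings}, at a given exponent, if it contains an optimal partition for every $s\in(-1,1)$. It is \emph{complete for exponents} if it contains an optimal partition for $s=0$ and every $\alpha>0$.
\end{definition}

We need one result of \cite{DNT}, and recall its proof.

\begin{lemma}[\cite{DNT}]\label{lem:interval}
For all $\alpha$ and $s$, the clusters of an optimal partition are intervals $\{x_i,\dots,x_j\}$.
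\end{lemma}

\begin{proof}
The distance to a given point of $E$ increases strictly as one moves away from it along the front. Order the medoids as $y_1\prec\dots\prec y_K$. Points before $y_1$ are nearest to $y_1$, and points after $y_K$ are nearest to $y_K$. A point $x$ between $y_k$ and $y_{k+1}$ is nearest to one of these two, and $\|x-y_k\|_s-\|x-y_{k+1}\|_s$ increases strictly as $x$ moves from $y_k$ to $y_{k+1}$.
\end{proof}

\section{State-of-the-art}

\subsection{Clustering on a Pareto front and on a line}

For a fixed distance, polynomial algorithms on a 2d PF are known for k-medoids and p-median \cite{DNT}, for $k$-center \cite{Cabello} and for p-dispersion \cite{Dupin}. Collinear fronts give the classical one-dimensional problems. There, p-median is solvable in $O(KN)$ time on sorted points \cite{HT}, and Chi and Lian \cite{CL} recently obtained $O(N\log N)$ time. Gravin and Jia \cite{GJ} study when the choice between $L_1$ and $L_2$ clustering matters, and survey the work on clusterings that are approximately optimal for several norms.

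For exact optimality on a 2d PF, Lemma \ref{lem:interval} gives a complete list of size $\binom{N-1}{K-1}$. We are not aware of an earlier superpolynomial lower bound, either for scalings or for exponents.

\subsection{Parametric shortest paths}

The closest results concern shortest paths in a graph with $n$ vertices whose arc lengths are affine in a parameter; see \cite{NRTW} for a survey. Gusfield \cite{Gusfield} proved by a halving argument that $n^{O(\log n)}$ paths suffice, and Carstensen \cite{Carstensen} constructed graphs that need $n^{\Omega(\log n)}$ paths. Mulmuley and Shah \cite{MS} simplified her construction. Gajjar and Radhakrishnan \cite{GR} made it planar, and extended the upper bound to polynomial arc lengths.

Our upper bounds adapt Gusfield's argument. Proposition \ref{prop:qp} follows the digit-by-digit recursion of \cite{Carstensen,MS,GR}, with its reversed copies and quadratic links. We arrange it to produce a quadratic form, and to use two copies per level instead of three. A doubling of the number of layers already appears in the unweighted alternation-free sequences of \cite{GR}.

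These lower bounds do not apply directly to clustering. They choose each arc length freely, whereas the $\Theta(N^2)$ cluster costs of a front, and their dependence on the parameter, are determined by $2N$ coordinates. The geometric encoding of Section 5 removes this obstacle and is our main contribution.

\subsection{Parallel dynamic programming}

The inner loops of the DP algorithm are parallelized in \cite{DNT}. For $K$-cluster recurrences with Monge costs, Ding, Gu and Sun \cite{DGS} obtain span $O(K\log^2N)$ with nearly optimal work. For paths in a complete layered graph with $K$ layers of width $N$, Jukna \cite{Jukna} gives a depth lower bound $\Omega(\log K\log N)$ for tropical circuits. That bound concerns arbitrary arc lengths and circuits without subtraction. Ours allows subtraction, and requires correctness only on Pareto fronts, or only on a line when $\alpha=1$. The idea of deriving parallel lower bounds from parametric ones is due to Mulmuley; see \cite{MS}.

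\section{Intermediate results}

\subsection{A quadratic program with many parametric optima}

\begin{prop}\label{prop:qp}
Let $m,r\geqslant1$ be integers, $n=2^{m-1}$ and $R=mr$. There are reals $a_k>0$, $\sigma_k>0$ and $g_k\neq0$, and a set $T$ of $(2r+1)^m$ reals, with the following property. For each $\tau\in T$, the function
\begin{equation}\label{eq:qp}
\Phi(z,\tau)=\sum_{k=1}^na_kz_k^2-2\sum_{k=1}^{n-1}\sigma_kz_kz_{k+1}+\tau\sum_{k=1}^ng_kz_k
\end{equation}
has a unique minimizer $z\in\II{-R,R}^n$, and these minimizers are pairwise distinct.
\end{prop}

\begin{proof}
We may ignore the condition $g_k\ne0$. Indeed, the conclusion consists of finitely many strict inequalities, so it survives a small perturbation of $g$. We shall use the following fact: on a finite set, and for small $\eta>0$, the minimizers of $F+\eta G$ are the minimizers of $G$ among the minimizers of $F$.

Let $\beta=4r+1$. For a string of digits $d\in\II{-r,r}^m$ and $0\leqslant l<m$, put
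\[
\tau_d=\sum_{j=1}^md_j\beta^{1-j},\qquad D_l=\sum_{j=1}^ld_j\beta^{l-j},\qquad\theta_l=\beta^l\tau_d-\beta D_l .
\]
The numbers $\tau_d$ are distinct and form the set $T$. We have $|\theta_l-d_{l+1}|<r/(\beta-1)=1/4$, so
\begin{equation}\label{eq:digit}
d_{l+1}\text{ is the only integer $b$ minimizing }b^2-2\theta_lb .
\end{equation}

For $l=0,\dots,m-1$, we construct a function $\Phi_l$ of the form \eqref{eq:qp} in $2^l$ variables, a vector $w_l$ whose entries sum to zero, and integer vectors $p_l(d)$, such that for every $d$:
\begin{enumerate}
\item[(a)] the entries of $p_l(d)$ lie in $\II{-lr,lr}$, and one of them, at a position independent of $d$, is zero;
\item[(b)] $w_l\cdot p_l(d)=D_l$;
\item[(c)] the minimizers of $\Phi_l(\cdot,\tau_d)$ in the box $\II{-R,R}^{2^l}$ are exactly the vectors $p_l(d)+t\one$ of this box, where $t$ is an integer and $\one=(1,\dots,1)$.
\end{enumerate}
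We start with $\Phi_0=0$, $w_0=0$ and $p_0(d)=0$; this is the only level at which the condition $a_k>0$ is waived. Let $W_l(z)=\sum_kw_{l,k}z_k^2$. By (b), and since the entries of $w_l$ sum to zero,
\begin{equation}\label{eq:shift}
W_l(p_l(d)+t\one)=W_l(p_l(d))+2tD_l .
\end{equation}

To pass from $l$ to $l+1\leqslant m-1$, write the variables as $z=(v_{2^l},\dots,v_1,v'_1,\dots,v'_{2^l})$ and define
\begin{align*}
\Psi(z,\tau)&=(v'_1-v_1)^2-2\beta^l\tau(v'_1-v_1)+\beta\big(W_l(v')-W_l(v)\big),\\
\Phi_{l+1}(z,\tau)&=\Phi_l(v,\tau)+\Phi_l(v',\tau)+\eta\Psi(z,\tau).
\end{align*}
The only new product of distinct variables is $-2\eta v_1v'_1$, and these two variables are adjacent in $z$. The coefficients of the squares equal $\eta$ if $l=0$, and they remain positive for small $\eta$ if $l>0$. So $\Phi_{l+1}$ has the form \eqref{eq:qp}.

At $\tau_d$, the minimizers of the first two terms are the points of the box with $v=p_l(d)+t\one$ and $v'=p_l(d)+(t+b)\one$. By \eqref{eq:shift}, $\Psi=b^2-2\theta_lb$ at such a point, whatever $t$ is. The choice $t=0$, $b=d_{l+1}$ lies in the box, and we call it $p_{l+1}(d)$. It satisfies (a). By \eqref{eq:digit}, property (c) holds for all the finitely many $d$ when $\eta$ is small. Property (b) holds with $w_{l+1}\cdot z=\beta\,w_l\cdot v+v'_1-v_1$, and the entries of $w_{l+1}$ sum to zero.

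Finally, let $k_0$ be the position given by (a) for $l=m-1$. For a new small $\eta>0$, set
\[
\Phi(z,\tau)=\Phi_{m-1}(z,\tau)+\eta\big(z_{k_0}^2-2\beta^{m-1}\tau z_{k_0}+\beta W_{m-1}(z)\big).
\]
This has the form \eqref{eq:qp}, with $a_k>0$ also when $m=1$. At $z=p_{m-1}(d)+b\one$ and $\tau=\tau_d$, the bracket equals $b^2-2\theta_{m-1}b$ plus a term independent of $b$. The unique minimizer is therefore $z=p_{m-1}(d)+d_m\one$. It determines $d_m=z_{k_0}$ and $D_{m-1}=w_{m-1}\cdot z$, hence all of $d$, because $\beta>2r$.
\end{proof}

\subsection{Crossings of two solution costs}

\begin{lemma}\label{lem:zeros}
Consider the difference between the costs of two solutions on at most $N$ points. As a function of $s$, for fixed $\alpha$, it vanishes identically or has at most $2N+\alpha$ zeros. As a function of $\alpha$, for $s=0$, it vanishes identically or has at most $2N$ zeros.
\end{lemma}

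\begin{proof}
We use a classical criterion \cite{KS}. If $\varphi_1,\dots,\varphi_l$ are smooth on an interval and the Wronskians of $\varphi_1,\dots,\varphi_j$ vanish nowhere for all $j\leqslant l$, then every nontrivial linear combination of them has at most $l-1$ zeros.

As a function of $\alpha$, the difference is a combination of at most $2N$ distinct exponentials, and the criterion applies. As a function of $s$, it is a combination of at most $2N$ functions $(1+\kappa_is)^{\alpha/2}$, with distinct $\kappa_i\in(-1,1)$. If $\alpha/2$ is an integer, this is a polynomial of degree at most $\alpha/2$. Otherwise, each Wronskian is the product of a nonzero constant, of $\prod_i(1+\kappa_is)^{\alpha/2}$, and of the Vandermonde determinant of the distinct numbers $\kappa_i/(1+\kappa_is)$. The criterion applies again.
\end{proof}

\section{Encoding an integer program in a 2d Pareto front}

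We use the rotated coordinates $X=(x^1-x^2)/\sqrt2$ and $Y=(x^1+x^2)/\sqrt2$. In these coordinates,
\begin{equation}\label{eq:rot}
(X,Y)\prec(X',Y')\iff X'-X>|Y'-Y|,\qquad\|(X,Y)\|_s^2=X^2+Y^2+2sXY .
\end{equation}

The front consists of very small groups of points, shown in Figure \ref{fig}. Each \emph{core} has so many points that it must contain a medoid. A \emph{border} lies halfway between two cores, and the place where it is cut encodes an integer variable. The best medoid of a core depends on the cuts in both neighbouring borders, which couples consecutive variables. When $\alpha>1$, \emph{anchors} make it costly to move the medoid within its core. When $\alpha=1$, the points of the core do this themselves.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=2.3]
\draw[gray] (-0.4,0.3)--(0,0)--(0.4,0.3)--(1,0)--(1.6,0.3)--(2,0)--(2.4,0.3)--(3,0)--(3.6,0.3)--(4,0)--(4.4,0.3);
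\foreach \x in {0,2,4} \fill (\x,0) circle (0.05);
\foreach \x in {-0.4,0.4,1.6,2.4,3.6,4.4} \draw[fill=white] (\x,0.3) circle (0.03);
\foreach \x in {1,3} \draw[line width=2.5pt] (\x-0.07,0)--(\x+0.07,0);
\node at (0,-0.2) {core $0$};\node at (2,-0.2) {core $1$};\node at (4,-0.2) {core $2$};
\node at (1,-0.2) {border $1$};\node at (3,-0.2) {border $2$};
\node at (2,0.45) {anchors};
\end{tikzpicture}
\caption{The limit configuration in the coordinates $(X,Y)$. There are no anchors when $\alpha=1$.}\label{fig}
\end{figure}

\subsection{The construction}

Fix $\alpha\geqslant1$ and integers $R\geqslant1$ and $K>n\geqslant1$. The data are:
\begin{itemize}
\item for $k\in\II{1,n}$, a real $\nu_k$ and a function $H_k:\II{-R,R}\to\RR$ that is strictly convex, meaning that its successive differences increase strictly;
\item for $k\in\II{1,n-1}$, a strictly increasing function $u_k:\II{-2R,2R}\to\RR$.
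\end{itemize}
We put $u_k=0$ for $k=0$ and for $n\leqslant k<K$. Define $e_k$ and $\xi_{k,j}$ by
\begin{equation}\label{eq:e}
e_k(0)=0,\qquad e_k(c+1)-e_k(c)=(2c+1)\big(u_k(c+1)-u_k(c)\big),\qquad\xi_{k,j}=\frac{H_k(j)-H_k(j-1)}4 .
\end{equation}
If $\alpha=1$, let $\mu=0$. If $\alpha>1$, let $\mu=\lceil2^{\alpha+1}\rceil R$ and $\lambda=\frac{12}5\,2^{-\alpha}\mu$, so that $\lambda>4R$. Let $M=\lceil2^\alpha\rceil(4R+2\mu)+1$. For $\eps>0$, we take the following points.
\begin{itemize}
\item For $k\in\II{0,K-1}$, core $k$ has a point of index $c$ for each $c\in\II{-2R,2R}$. It is placed at
\[
\big(2k+\eps u_k(c),\,0\big)\ \text{ if }\alpha=1,\qquad\big(2k+\eps u_k(c),\,-\eps e_k(c)/\lambda\big)\ \text{ if }\alpha>1 .
\]
The points of indices $-2R$ and $2R$ are taken $M$ times each.
\item The anchors of core $k$ are $\mu$ copies of each of the two points $(2k\pm\frac25,\frac3{10})$.
\item For $k\in\II{1,n}$, border $k$ has two points of index $j$ for each $j\in\II{-R+1,R}$. They are placed at
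\[
\big(2k-1+\eps\xi_{k,j},\ \sqrt\eps\,\nu_k/4\big).
\]
\end{itemize}
This uses at most $C_\alpha KR$ points, where $C_\alpha$ depends only on $\alpha$. Given $N\geqslant C_\alpha KR$, we add copies of the origin to core $0$, with index $0$, until there are $N$ points. Finally, we separate each set of coinciding points by adding $0,\eps^2,2\eps^2,\dots$ to their $X$-coordinates.

Call the resulting set $E_\eps$. We regard its points as labelled independently of $\eps$. In this section, all asymptotic notation refers to $\eps\to0$, with everything else fixed.

\begin{lemma}\label{lem:front}
For small $\eps$, the set $E_\eps$ is a 2d PF with $N$ points. It is collinear if $\alpha=1$ and all $\nu_k$ are zero.
\end{lemma}

\begin{proof}
By \eqref{eq:rot}, the distinct limit positions form a chain for $\prec$. So points with different limits are comparable for small $\eps$. Two points of one border, or two separated copies of one point, have equal $Y$ and different $X$. In a core with $u_k\neq0$ and $\alpha>1$, \eqref{eq:e} gives $|e_k(c')-e_k(c)|\leqslant(4R-1)|u_k(c')-u_k(c)|$, and $\lambda>4R$ gives comparability. For $\alpha=1$, the points of a core have $Y=0$ and different $X$. Under the assumptions of the last statement, all points have $Y=0$.
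\end{proof}

We cluster $E_\eps$ with a scaling and an exponent controlled by two constants $\zeta\in\RR$ and $\omega\in[\frac12,1]$:
\begin{equation}\label{eq:param}
s_\eps=\zeta\sqrt\eps,\qquad
\alpha_\eps=\begin{cases}1+\ln\omega/\ln\eps&\text{if }\alpha=1,\\ \alpha-\log_2\omega&\text{if }\alpha>1.\end{cases}
\end{equation}
For small $\eps$, we have $\alpha\leqslant\alpha_\eps\leqslant\alpha+1$. Note that $E_\eps$ depends neither on $\zeta$ nor on $\omega$.

\subsection{Location of the medoids}

\begin{lemma}\label{lem:cores}
For small $\eps$, every optimal solution for the parameters \eqref{eq:param} has exactly one medoid in each core.
\end{lemma}

\begin{proof}
Give each set of $K$ labelled medoids the cost of a nearest assignment. These finitely many costs converge as $\eps\to0$, so it suffices to prove a strict inequality in the limit. There the norm is Euclidean, and the exponent is at most $\alpha+1$. All sets with one medoid per core have the same limit cost, in which core points pay $0$ and the other points pay at most $1$.

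Consider a set that misses $j\geqslant1$ cores. It has at most $j$ medoids outside the cores. A missed core has at least $2M$ points, at distance at least $1/2$ from every medoid, so it pays at least $2^{-\alpha}M>4R+2\mu$.

A point can pay less than before only if it lies outside the cores, at distance less than $1$ from a medoid outside the cores. It then saves at most $1$. An open disc of radius $1$ contains at most $4R+2\mu$ border points and anchors. The total saving is thus at most $j(4R+2\mu)$, which is smaller than the total loss.
\end{proof}

\subsection{Costs to first order}

For $z\in\II{-R,R}^n$, let $\pi(z)$ be the following partition. Cluster $k$ contains core $k$ and its anchors. The points of index $j$ of border $k$ join cluster $k-1$ if $j\leqslant z_k$, and cluster $k$ otherwise. Different vectors $z$ give different partitions. Define
\begin{equation}\label{eq:L}
L(z)=\sum_{k=1}^n\big(H_k(z_k)+\zeta\nu_kz_k\big)+\sum_{k=1}^{n-1}\ \min_{c\in\II{-2R,2R}}\big(\omega e_k(c)-2(z_k+z_{k+1})u_k(c)\big).
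\end{equation}

\begin{prop}\label{prop:enc}
Cluster $E_\eps$ into $K$ clusters with the parameters \eqref{eq:param}.
\begin{enumerate}
\item[(i)] The optimal cost is $A(\eps)+\alpha_\eps\eps\min L+o(\eps)$, where $A(\eps)$ does not change when linear functions are added to the $H_k$.
\item[(ii)] If $L$ has a unique minimizer $z$, then $\pi(z)$ is the unique optimal partition for all small $\eps$.
\end{enumerate}
\end{prop}

\begin{proof}
Call a solution \emph{admissible} if it has one medoid in each core, assigns each core and its anchors to this medoid, and assigns each point of border $k$ to the medoid of core $k-1$ (left) or of core $k$ (right). By Lemma \ref{lem:cores} and the nearest-medoid property, all optimal solutions are admissible for small $\eps$. Consider an admissible solution, and let $c_k$ be the index of its medoid in core $k$. Below, a \emph{constant} is a term that does not depend on this solution. The separation of the copies changes its cost by $O(\eps^2)$, so we ignore it.

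\smallskip
\emph{Cores and anchors.} We claim that core $k$ and its anchors cost a constant plus $\alpha_\eps\eps\,\omega e_k(c_k)+o(\eps)$.

Suppose that $\alpha=1$. Then $\eps^{\alpha_\eps}=\omega\eps$ and $\alpha_\eps\to1$. The core therefore costs $\omega\eps F(c_k)+o(\eps)$, where $F(c)$ is the sum of $|u_k(c)-u_k(j)|$ over the indices $j$ of its points, with multiplicities. If $u_k=0$, then $F=e_k=0$. Otherwise, for $-2R\leqslant c<2R$, the number of points of index at most $c$ minus the number of remaining points is $2c+1$. So $F$ has the increments in \eqref{eq:e}, and $F-e_k$ is constant.

Suppose that $\alpha>1$. The core costs $O(\eps^\alpha)=o(\eps)$. Relative to $(2k,0)$, the medoid is at $\eps v$, with $v=(u_k(c_k),-e_k(c_k)/\lambda)$. An anchor at relative position $a$ has $\|a\|_0=1/2$. As $s_\eps\to0$, it costs
\[
\|a\|_{s_\eps}^{\alpha_\eps}-\alpha_\eps\eps\,2^{2-\alpha_\eps}\langle a,v\rangle+o(\eps).
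\]
The sum of $2^{2-\alpha_\eps}a$ over the $2\mu$ anchors is $(0,\frac{12}52^{-\alpha_\eps}\mu)=(0,\omega\lambda)$. This proves the claim.

\smallskip
\emph{Borders.} Put $t_{k,j}=\xi_{k,j}+\zeta\nu_k/4$. Relative to its left and right medoids, a point of index $j$ of border $k$ has
\[
X=1+\eps\big(\xi_{k,j}-u_{k-1}(c_{k-1})\big)\quad\text{and}\quad X=-1+\eps\big(\xi_{k,j}-u_k(c_k)\big)
\]
respectively. In both cases $Y=\sqrt\eps\,\nu_k/4+O(\eps)$. By \eqref{eq:rot}, its cost is $1+\alpha_\eps\eps(\nu_k^2/32+\ell)+o(\eps)$, where
\begin{equation}\label{eq:side}
\ell=t_{k,j}-u_{k-1}(c_{k-1})\ \text{ on the left},\qquad\ell=u_k(c_k)-t_{k,j}\ \text{ on the right}.
\end{equation}

Thus each admissible solution costs a constant plus $\alpha_\eps\eps Q+o(\eps)$, where $Q$ is the sum of all the terms $\omega e_k(c_k)$ and $\ell$. There are finitely many admissible solutions, and $Q$ does not depend on $\eps$. For small $\eps$, every optimal solution therefore minimizes $Q$.

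\smallskip
\emph{Minimizing $Q$.} For the partition $\pi(z)$, the terms $\ell$ of border $k$ sum to
\[
H_k(z_k)-\frac{H_k(R)+H_k(-R)}2+\zeta\nu_kz_k-2(R+z_k)u_{k-1}(c_{k-1})+2(R-z_k)u_k(c_k).
\]
Sum over $k$, recalling that $u_0=u_n=0$. For $1\leqslant k<n$, the coefficient of $u_k(c_k)$ is $2(R-z_k)-2(R+z_{k+1})=-2(z_k+z_{k+1})$. So the minimum of $Q$ over the medoids of $\pi(z)$ is
\[
L(z)-\frac12\sum_{k=1}^n\big(H_k(R)+H_k(-R)\big).
\]
Neither the last sum nor the earlier constants change when linear functions are added to the $H_k$.

Now take any admissible solution minimizing $Q$. Each border point takes the smaller of its two values in \eqref{eq:side}, and their difference increases strictly with $j$. Keep the medoids, and send all tied points to the left, or all of them to the right. This gives two minimizers of $Q$, with partitions of the form $\pi(z')$ and $\pi(z'')$. Hence $z'$ and $z''$ minimize $L$, which proves (i). Under the assumption of (ii), we have $z'=z''=z$. So no point is tied, and the partition of the given solution is $\pi(z)$.
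\end{proof}

\section{Number of optimal clusterings and complexity results}

For the lower bounds, we fix $\alpha\geqslant1$ and integers satisfying
\begin{equation}\label{eq:size}
K\geqslant2,\qquad m=\lceil\log_2K\rceil,\qquad r\geqslant1,\qquad N\geqslant2C_\alpha Kmr .
\end{equation}
We use $n=2^{m-1}<K$ borders.

\subsection{Varying the scaling}

\begin{theorem}\label{thm:scale}
Let $\alpha\geqslant1$ and $\delta\in(0,1)$, and assume \eqref{eq:size}. There is a 2d PF with $N$ points that has $(2r+1)^m$ distinct partitions into $K$ clusters, each of which is the unique optimal partition for the exponent $\alpha$ and some scaling $s\in(-\delta,\delta)$.
\end{theorem}

\begin{proof}
Take $\Phi$, $T$ and $R=mr$ from Proposition \ref{prop:qp}, and put $\sigma_0=\sigma_n=0$. Use the construction with
\begin{equation}\label{eq:data}
u_k(c)=\sigma_kc,\qquad H_k(z)=(a_k+\sigma_{k-1}+\sigma_k)z^2
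\end{equation}
and $\nu_k=g_k$. Then $e_k(c)=\sigma_kc^2$. Let $\omega=1$ and $\zeta=\tau\in T$. The $k$-th minimum in \eqref{eq:L} is attained at $c=z_k+z_{k+1}$ and equals $-\sigma_k(z_k+z_{k+1})^2$. Hence $L(z)=\Phi(z,\tau)$.

Since $T$ is finite, we can choose one $\eps$ such that Proposition \ref{prop:enc}(ii) applies and $|\tau|\sqrt\eps<\delta$ for all $\tau\in T$. The front $E_\eps$ has the required partitions.
\end{proof}

\subsection{Varying the exponent}

A change of exponent does not move the bisector of two medoids, so the previous mechanism is not available. The exponent acts on \eqref{eq:L} only through the factor $\omega$. We therefore represent each variable by two borders, and space the core between them so that its function $e_k$ is linear on the relevant range.

\begin{theorem}\label{thm:exp}
Let $\alpha\geqslant1$ and $\delta>0$, and assume \eqref{eq:size} with $K\geqslant3$. There is a 2d PF with $N$ points that has $(2r+1)^{m-1}$ distinct partitions into $K$ clusters, each of which is the unique optimal partition for $s=0$ and some exponent in $[\alpha,\alpha+\delta]$. If $\alpha=1$, the points can be taken on a line.
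\end{theorem}

\begin{proof}
\emph{Preparing the program.} Apply Proposition \ref{prop:qp} with $m-1$ in place of $m$. It gives a program in $q=n/2$ variables $y_i\in\II{-R_0,R_0}$, where $R_0=(m-1)r$. Put $R=2R_0$. Translate each $y_i$ so that its range $J_i$ becomes $\II{0,R}$ if $g_i>0$, and $\II{-R,0}$ if $g_i<0$. On $J_i$, we have $g_iy_i=|g_i||y_i|$. Translate $\tau$ so that $T\subset(-\infty,0]$.

These translations only add linear terms $b_iy_i$ independent of $\tau$, and terms independent of $y$. Let $h_i(y)=a_iy^2+b_iy+\Gamma\operatorname{dist}(y,J_i)$, which is convex. For $\Gamma$ large enough, the function
\[
\Phi'(y,\tau)=\sum_{i=1}^q\big(h_i(y_i)+\tau|g_i||y_i|\big)-2\sum_{i=1}^{q-1}\sigma_iy_iy_{i+1}
\]
has a unique minimizer on $\II{-R,R}^q$ for each $\tau\in T$, and these minimizers are pairwise distinct.

\smallskip
\emph{A core that forces two variables to be equal.} Define $U(0)=0$ and $U(c+1)-U(c)=1/|2c+1|$. The function associated with $U$ by \eqref{eq:e} is $|c|$. For $t\in\II{-2R,2R}$, the increment of $\omega|c|-2tU(c)$ from $c$ to $c+1$ is
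\[
\frac{\omega(2c+1)-2t}{|2c+1|}.
\]
If $|\omega-1|<1/(4R)$, this has the sign of the odd integer $2c+1-2t$ for all $-2R\leqslant c<2R$. The minimum is then attained at $c=t$, and
\begin{equation}\label{eq:psi}
\min_c\big(\omega|c|-2tU(c)\big)=\psi(t)+(\omega-1)|t|,\qquad\text{where }\psi(t)=|t|-2tU(t).
\end{equation}
Using $|t+1|-|t|=(2t+1)(U(t+1)-U(t))$, we get $\psi(t+1)-\psi(t)=-U(t)-U(t+1)$. So $\psi$ is strictly concave. Consequently,
\[
\rho(z,z')=\psi(z+z')-\tfrac12\psi(2z)-\tfrac12\psi(2z')
\]
is zero if $z=z'$ and positive otherwise.

\smallskip
\emph{The front.} Let $\Lambda$ be large, and put $\Lambda_i=\Lambda|g_i|/2$ and $\sigma_0=\sigma_q=0$. Use the construction with all $\nu_k=0$ and, for $i\in\II{1,q}$,
\begin{align*}
u_{2i-1}(c)&=\Lambda_iU(c),&H_{2i-1}(z)&=\sigma_{i-1}z^2-\tfrac12\Lambda_i\psi(2z),\\
u_{2i}(c)&=\sigma_ic,&H_{2i}(z)&=\sigma_iz^2-\tfrac12\Lambda_i\psi(2z)+h_i(z).
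\end{align*}
The functions $H_k$ are strictly convex, and $N\geqslant C_\alpha KR$ by \eqref{eq:size}. For $\tau\in T$, take $\zeta=0$ and $\omega=1+\tau/\Lambda$, which lies in $[\frac12,1]$ for large $\Lambda$.

In \eqref{eq:L}, the minimum for $k=2i$ equals $-\sigma_i(z_{2i}+z_{2i+1})^2+O(1/\Lambda)$. The minimum for $k=2i-1$ is given by \eqref{eq:psi}. As $\Lambda\to\infty$, we obtain
\begin{align*}
L(z)={}&\sum_{i=1}^q\Lambda_i\rho(z_{2i-1},z_{2i})+\sum_{i=1}^q\Big(h_i(z_{2i})+\tau|g_i|\frac{|z_{2i-1}+z_{2i}|}2\Big)\\
&-2\sum_{i=1}^{q-1}\sigma_iz_{2i}z_{2i+1}+O(1/\Lambda).
\end{align*}
For large $\Lambda$, the first sum forces every minimizer to have the form $(y_1,y_1,\dots,y_q,y_q)$. At such a vector, $L=\Phi'(y,\tau)+O(1/\Lambda)$. So we can fix $\Lambda$ such that $L$ has a unique minimizer for each $\tau\in T$, these minimizers are distinct, and $-\log_2\omega\leqslant\delta$.

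Now choose $\eps$ small enough for Proposition \ref{prop:enc}(ii) to apply to all $\tau\in T$. By \eqref{eq:param}, we may also assume that all the exponents $\alpha_\eps$ lie in $[\alpha,\alpha+\delta]$. Collinearity for $\alpha=1$ follows from Lemma \ref{lem:front}.
\end{proof}

\subsection{Upper bounds and worst-case sizes}

Let $V_k(i,j)$ be the optimal cost of $\{x_i,\dots,x_j\}$ with $k$ clusters. By Lemma \ref{lem:interval}, for $k\geqslant2$,
\begin{equation}\label{eq:half}
V_k(i,j)=\min_l\big(V_{\lceil k/2\rceil}(i,l)+V_{\lfloor k/2\rfloor}(l+1,j)\big),
\end{equation}
where $l$ ranges over the indices that leave enough points on both sides.

\begin{theorem}\label{thm:upper}
Let $E$ be a 2d PF with $N$ points, $2\leqslant K\leqslant N$ and $m=\lceil\log_2K\rceil$. Then $E$ has a complete list for exponents of size $N^{O(m)}$. For each fixed $\alpha>0$, it has a complete list for scalings of size $N^{O(m)}$. For $\alpha=2$, the latter size is at most $N(2N)^m$.
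\end{theorem}

\begin{proof}
We bound a number $p_h$ with the following property. For every subproblem $V_k(i,j)$ with $k\leqslant2^h$, the parameter range can be cut into at most $p_h$ intervals, on each of which one solution stays optimal.

For scalings and $\alpha=2$, the cost of a solution is affine in $s$, so $p_0\leqslant N$. Each sum in \eqref{eq:half} is concave with at most $2p_h$ affine pieces. It is thus the minimum of at most $2p_h$ solution costs. Hence $p_{h+1}\leqslant2Np_h$, and $p_m\leqslant N(2N)^m$.

In the other cases, let $Z=O(N)$ be the bound of Lemma \ref{lem:zeros}. The lower envelope of at most $N$ solution costs has at most $ZN^2$ pieces, so $p_0\leqslant ZN^2$. Overlaying the subdivisions of all the terms in \eqref{eq:half} gives at most $2Np_h$ intervals. On each of them, we take an envelope of at most $N$ solution costs. Hence $p_{h+1}\leqslant2ZN^3p_h$, and $p_m\leqslant(2ZN^3)^{m+1}$.
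\end{proof}

\begin{corollary}\label{cor}
Fix $\alpha\geqslant1$ and $\gamma>0$, and let $N\to\infty$. The maximum, over the 2d PFs with $N$ points, of the size of a smallest complete list is:
\begin{enumerate}
\item[(i)] $N^{\Theta(\log K)}$ for scalings, if $2\leqslant K\leqslant N^{1-\gamma}$;
\item[(ii)] between $\Omega(N^{\lceil\log_2K\rceil})$ and $O(N^{\lceil\log_2K\rceil+1})$ for scalings, if $\alpha=2$ and $K\geqslant2$ is fixed;
\item[(iii)] $N^{\Theta(\log K)}$ for exponents, if $3\leqslant K\leqslant N^{1-\gamma}$, even when the fronts are collinear and the exponents are restricted to $[1,2]$.
\end{enumerate}
\end{corollary}

\begin{proof}
A complete list contains every partition that is the unique optimum for some parameter value. Apply Theorems \ref{thm:scale}--\ref{thm:upper} with $r=\lfloor N/(2C_\alpha Km)\rfloor$, taking $\alpha=\delta=1$ for (iii). For large $N$, we have $r\geqslant N^{\gamma/2}$ when $K\leqslant N^{1-\gamma}$, and $r=\Theta(N)$ when $K$ is fixed.
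\end{proof}

\noindent\textbf{Remark.} With $K=\lfloor\sqrt N\rfloor$, writing a complete list can take $N^{\Omega(\log N)}$ time, although each single parameter value is handled in $O(N^3)$ time by \cite{DNT}. For $K=2$ and $K=3$, we have $m=K-1$. In these cases, Theorem \ref{thm:scale} makes a constant fraction of all the $\binom{N-1}{K-1}$ interval partitions optimal, so its order of magnitude is exact.

\section{Limits of parallelization}

We return to the original problem, with $s=0$ and one exponent $\alpha$. A \emph{min-affine circuit} is an acyclic circuit whose inputs are the numbers $\|x_i-x_j\|_0^\alpha$ of a sorted front. Each gate has two arguments. It returns their minimum, their maximum, or an affine function of them with arbitrary real coefficients. The circuit may depend on $N$, $K$ and $\alpha$. The recurrences of \cite{DNT}, evaluated without pruning, form such a circuit.

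\begin{theorem}\label{thm:depth}
Let $\alpha\geqslant1$ and assume \eqref{eq:size}. Every min-affine circuit that computes the optimal cost with $K$ clusters for all 2d PFs with $N$ points has depth at least $\frac m2\log_2(2r+1)$. For $\alpha=1$, this holds even if the circuit is only correct on collinear fronts. For fixed $\alpha\geqslant1$ and $\gamma>0$, and $2\leqslant K\leqslant N^{1-\gamma}$, the minimum depth is $\Theta(\log K\log N)$.
\end{theorem}

\begin{proof}
Let the circuit have depth $h$ and compute the function $G$, which is Lipschitz. Restrict its inputs to a line. If both arguments of a gate have at most $p$ affine pieces on this line, its output has at most $4p$ pieces. So $G$ has at most $4^h$ pieces on every line.

Take the data \eqref{eq:data}, now with all $\nu_k=0$, $\zeta=0$ and $\omega=1$. For $\tau\in\RR$, add $\tau g_kz$ to $H_k(z)$. This translates border $k$ by $(\eps\tau g_k/4,0)$ and gives $L(z)=\Phi(z,\tau)$. For each fixed $\tau$ and small $\eps$, the labelled points form a front, in an order independent of $\tau$. This front is collinear if $\alpha=1$.

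The distance between two points with the same limit does not depend on $\tau$. For two points with different limits, the powered distance is a smooth function of the translation. For each fixed $\tau$, the input vector is therefore $I_\eps+\tau I'_\eps+O(\eps^2)$, where $I_\eps$ and $I'_\eps$ do not depend on $\tau$. By Proposition \ref{prop:enc}(i), $A(\eps)$ does not depend on $\tau$ either. Since $G$ is Lipschitz,
\[
f_\eps(\tau):=\frac{G(I_\eps+\tau I'_\eps)-A(\eps)}{\alpha\eps}\ \longrightarrow\ f(\tau):=\min_z\Phi(z,\tau)\qquad(\eps\to0)
\]
for every $\tau$. Each $f_\eps$ has at most $4^h$ pieces. By Proposition \ref{prop:qp}, $f$ has at least $(2r+1)^m$ pieces.

Take disjoint intervals around the breakpoints of $f$. In each of them, choose three arguments at which the points of the graph of $f$ are not collinear. For small $\eps$, the same holds for $f_\eps$, which then has a breakpoint in each interval. Hence $4^h\geqslant(2r+1)^m$. With $r$ as in Corollary \ref{cor}, this gives $h=\Omega(\log K\log N)$.

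For the upper bound, each $V_1(i,j)$ is a minimum of at most $N$ sums of at most $N$ inputs, so it is computed in depth $O(\log N)$. Recurrence \eqref{eq:half} then reaches $V_K(1,N)$ in $m$ stages, each of depth $O(\log N)$ and of polynomial size.
\end{proof}

\section{Conclusion and perspectives}

The interval structure of a 2d PF makes k-medoids and p-median clustering easy for one scaling and one exponent. It still leaves enough freedom to encode the quadratic programs \eqref{eq:qp}. For $\alpha\geqslant1$ and $3\leqslant K\leqslant N^{1-\gamma}$, covering all scalings or all exponents takes $N^{\Theta(\log K)}$ clusterings in the worst case. In the same range, the halving recurrence has optimal depth among min-affine circuits, up to a constant factor.

Several questions remain open. For $\alpha=2$ and fixed $K\geqslant4$, our bounds for scalings differ by a factor of order $N$. The encoding does not cover $\alpha<1$, where the distances inside a core dominate the first-order terms. The depth bound does not cover circuits that multiply variables or use bit operations. Finally, our fronts have features at very different scales, and their optimal clusterings have nearly equal costs. It would be useful to know whether complete lists have polynomial size when the coordinates are polynomially bounded integers, or when they are slightly perturbed at random.

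\begin{thebibliography}{99}

\bibitem{Cabello} S. Cabello. Faster distance-based representative skyline and $k$-center along Pareto front in the plane. arXiv:2012.15381.

\bibitem{Carstensen} P. J. Carstensen. \emph{The complexity of some problems in parametric linear and combinatorial programming}. PhD thesis, University of Michigan, 1983.

\bibitem{CL} S. Chi and J. Lian. A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs. arXiv:2611.37194.

\bibitem{DGS} X. Ding, Y. Gu and Y. Sun. Parallel and (nearly) work-efficient dynamic programming. arXiv:2404.16314.

\bibitem{Dupin} N. Dupin. Polynomial algorithms for p-dispersion problems in a planar Pareto front. arXiv:2002.11830.

\bibitem{DNT} N. Dupin, F. Nielsen and E.-G. Talbi. k-medoids and p-median clustering are solvable in polynomial time for a 2d Pareto front. arXiv:1806.02098.

\bibitem{GR} K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. In \emph{Proc. FOCS}, 2019. arXiv:1811.05115.

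\bibitem{GJ} N. Gravin and J. Jia. $L_1$ versus $L_2$ clustering: when does the choice of norm matter? arXiv:2611.07248.

\bibitem{Gusfield} D. Gusfield. \emph{Sensitivity analysis for combinatorial optimization}. PhD thesis, University of California, Berkeley, 1980.

\bibitem{HT} R. Hassin and A. Tamir. Improved complexity bounds for location problems on the real line. \emph{Operations Research Letters}, 10:395--402, 1991.

\bibitem{Jukna} S. Jukna. Lower bounds for tropical circuits and dynamic programs. arXiv:1406.3065.

\bibitem{KS} S. Karlin and W. J. Studden. \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.

\bibitem{MS} K. Mulmuley and P. Shah. A lower bound for the shortest path problem. \emph{Journal of Computer and System Sciences}, 63:253--267, 2001.

\bibitem{NRTW} L. Nemesch, S. Ruzika, C. Thielen and A. Wittmann. A survey of exact and approximation algorithms for linear-parametric optimization problems. arXiv:2501.11544.

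\end{thebibliography}

\end{document}
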